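# Weighted ADMM for Smooth Strongly Convex Objectives: Exact One-Step Rate, Reduction to Averaging, and Gap-Free Tree Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ling, Liu, Shi and Tian proved that the weighted alternating direction method of multipliers (ADMM) converges linearly when the local objectives are smooth and strongly convex. We strengthen their theorem in three steps. First, we determine the best constant in their one-step contraction inequality, for all admissible weights and all local constants. Second, for all admissible weights we compare any number of iterations with the same number of iterations on an averaging problem. The progress differs by at most the square root of the largest local condition number, and this factor is sharp. Third, we prove that explicit weights on a breadth-first tree rooted at a node $o$ reach relative accuracy $\epsilon$ in $O(\max_i \mathrm{dist}(o,i)\sqrt{\kappa_i}\,\log(1/\epsilon))$ iterations, where $\kappa_i$ is the condition number of node $i$. No spectral gap enters, and the objective of the root need only be closed, proper and convex. On every connected graph, in the worst case over objectives on $\ell_2$ with prescribed condition numbers $\kappa_i>1$, a suitable root brings the convergence speed within a factor of four of the best possible for linear-span algorithms.**

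***Index Terms*—ADMM, decentralized network, consensus optimization, linear convergence, communication cost.**

## I. Introduction

Consider $n\ge2$ nodes that exchange messages along the edges of a network in order to solve

$$\min_x\ \sum_{i=1}^n f_i(x), \tag{1}$$

where $f_i$ is known only to node $i$. The weighted ADMM of Ling, Liu, Shi and Tian [1] solves (1) with adjustable weights on the nodes and edges. Their main theorem [1, Theorem 2] gives sufficient conditions under which each iteration shrinks a primal-dual error by a given factor. The weights are then chosen to optimize this guarantee.

This leaves three questions. What is the true one-step factor? Can many iterations achieve more than that factor predicts? How fast can well-chosen weights make the method? We study these questions for the unmodified algorithm.

### A. Related Works

Below, $\kappa$ denotes a condition number of the local objectives, $\chi$ the condition number of a gossip matrix, and $\Delta$ the diameter of the network.

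Linear convergence of the conventional decentralized ADMM was proved in [2]. A node-based variant has a $\sqrt\kappa$ dependence, multiplied by a spectral factor [3]. Strong convexity of the individual objectives is relaxed in [4]. For weighted hybrid ADMM, [5] gives a spectral bound that is attained on a certain class of problems. The asymptotic rate near a given solution is computed in [6]. Precise analyses are also available for averaging and related quadratic problems [7]–[9], but [1] points out that the averaging analyses do not readily extend to general objectives.

Among other algorithms, accelerated gossip-based methods need $O(\sqrt{\kappa\chi}\log(1/\epsilon))$ rounds, which is optimal on the worst graph with a given $\chi$ [10], [11]. A modified Chambolle–Pock method needs $O((\sqrt{\kappa\chi}+\chi)\log(1/\epsilon))$ rounds [12]. Collecting gradients at a master node takes $O(\Delta\sqrt{\kappa_g}\log(1/\epsilon))$ rounds, where $\kappa_g$ is the condition number of the sum [10].

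Our tree weights adapt a known rule. Zhang, Kleijn and Heusdens [13] showed that penalties accumulated over subtrees make the primal-dual method of multipliers terminate finitely on quadratic problems. Sinha and de Sturler [14] analyzed this rule for ADMM on separable quadratic problems. Those analyses match the penalties to a known, constant curvature, whereas here the curvature is unknown and varies from point to point. Subtree weights also appear in the design of fast Markov chains [15].

### B. Our Contributions and Paper Organization

Section II recalls the algorithm and the theorem of [1]. Section III treats arbitrary admissible weights.

- Theorem 1 replaces the sufficient conditions of [1] by necessary and sufficient ones. It assumes smooth convex objectives, at least one of them strongly convex.
- Proposition 1 shows that, with equal local constants, no one-step bound in this norm can certify a time constant of smaller order than $\Delta^2/\log^2n$, whatever the weights.
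- Theorem 2 treats many iterations at once. For smooth strongly convex objectives, it reduces the analysis to averaging at the sharp price $\sqrt\kappa$.

Section IV turns to weight design. Theorem 3 gives a rate with no spectral gap that uses only $n-1$ edges, and Theorem 4 gives lower bounds. Section V contains examples and Section VI concludes. The theorems are proved in the appendices.

### C. Notations

The all-one vector is $\mathbf 1$. Norms are Euclidean or Frobenius, and $\|X\|_M^2=\langle X,MX\rangle$. The pseudoinverse of $N$ is $N^\dagger$. The largest and the smallest nonzero eigenvalues are written $\sigma_{\max}$ and $\tilde\sigma_{\min}$. The variable $x$ lies in $\mathbb R^p$. All upper bounds hold with the same proofs for $p=\infty$, that is, on $\ell_2$.

## II. The Algorithm and Its Known Rate

### A. Problem Statement

The network is a connected undirected graph with hop distance $\mathrm{dist}$, diameter $\Delta$ and radius $R$. Let $D$ be a diagonal matrix with positive diagonal. Let $A$ be symmetric, with $a_{ij}=0$ whenever $i\ne j$ are not neighbors. Put

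$$M=D+A,\qquad N=D-A.$$

We call $(D,A)$ *admissible* if $M\succeq0$, $N\succeq0$, and the null space of $N$ is spanned by $\mathbf 1$. These are the requirements of [1].

### B. Weighted ADMM

The rows of $X$ and $\Lambda$ are the local estimates $x_i$ and multipliers $\lambda_i$, and $f(X)=\sum_if_i(x_i)$. From any $X^0$ and any $\Lambda^0$ with $\mathbf 1^T\Lambda^0=0$, the method iterates

$$\begin{aligned}X^{k+1}&=\arg\min_X\ f(X)+\langle X,\Lambda^k-MX^k\rangle+\langle X,DX\rangle,\\ \Lambda^{k+1}&=\Lambda^k+NX^{k+1}.\end{aligned}\tag{2}$$

Each iteration sends one vector over every arc $(i,j)$ with $a_{ij}\neq0$.

Let $x^*$ solve (1), let every row of $X^*$ equal $x^*$, and let $\Lambda^*=-\nabla f(X^*)$. Define

$$\tilde X^k=X^k-X^*,\qquad \tilde\Lambda^k=\Lambda^k-\Lambda^*,\qquad Z^k=\begin{pmatrix}\sqrt M\,\tilde X^k\\ \sqrt{N^\dagger}\,\tilde\Lambda^k\end{pmatrix}.$$

Then $\|Z^k\|$ is exactly the error measured in [1].

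### C. The Known Rate

Suppose that $f_i$ is $\mu_i$-strongly convex with $\mu_i>0$ and has an $L_i$-Lipschitz gradient. Put $Q=\mathrm{diag}(\mu_i)$ and $K=\mathrm{diag}(L_i)$. Theorem 2 of [1] states that

$$\|Z^k\|^2\ge(1+\delta)\|Z^{k+1}\|^2 \tag{3}$$

provided that, for some $\theta>1$,

$$\delta\theta\,\sigma_{\max}(M)\le\tilde\sigma_{\min}(N),\qquad 2Q+N-\delta M\succeq\frac{\delta\theta}{(\theta-1)\tilde\sigma_{\min}(N)}K^2. \tag{4}$$

## III. Linear Rate of Convergence for Arbitrary Weights

### A. Assumptions and Supporting Lemmas

The weights are admissible throughout. Our first assumption is weaker than that of [1], and the second is the same as theirs.

**Assumption 1 (Smoothness and convexity):** Each $f_i$ is $\mu_i$-strongly convex with an $L_i$-Lipschitz gradient, where $0\le\mu_i\le L_i$, $L_i>0$ and $\sum_i\mu_i>0$.

**Assumption 2 (Local strong convexity):** Assumption 1 holds with every $\mu_i>0$.

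When $\mu_i>0$, we write

$$\kappa_i=\frac{L_i}{\mu_i},\qquad c_i=\sqrt{\mu_iL_i},\qquad q_i=\frac{\sqrt{\kappa_i}-1}{\sqrt{\kappa_i}+1}.$$

Let $G^k=\nabla f(X^k)-\nabla f(X^*)$, with rows $g_i^k$. Since $MX^*=2DX^*$, iteration (2) gives

$$G^{k+1}+2D\tilde X^{k+1}=M\tilde X^k-\tilde\Lambda^k,\qquad \tilde\Lambda^{k+1}=\tilde\Lambda^k+N\tilde X^{k+1}. \tag{5}$$

The first lemma is the basic identity of [1]. We will use the fact that it holds for an arbitrary sequence $G^k$.

**Lemma 1 (Energy identity):** Any sequences that satisfy (5) with $\mathbf 1^T\tilde\Lambda^0=0$ obey

$$\|Z^k\|^2-\|Z^{k+1}\|^2=2\langle G^{k+1},\tilde X^{k+1}\rangle+\|Z^{k+1}-Z^k\|^2. \tag{6}$$

*Proof:* Because $2D=M+N$, (5) gives $G^{k+1}=M(\tilde X^k-\tilde X^{k+1})-\tilde\Lambda^{k+1}$. The columns of $\tilde\Lambda^{k+1}$ lie in the range of $N$. Hence $\langle Z^k-Z^{k+1},Z^{k+1}\rangle=\langle G^{k+1},\tilde X^{k+1}\rangle$, which is equivalent to (6). ∎

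Let $B=[\sqrt M,\ -\sqrt N]$. Then $BB^T=2D$, and the right side of the first equation in (5) is $BZ^k$. Taking the inner product of that equation with $\tilde X^{k+1}$ and using convexity gives

$$\|\tilde X^{k+1}\|_{2D}\le\|Z^k\|. \tag{7}$$

Thus $\|Z^k\|$ controls every local error, even when $M$ is singular.

The second lemma is standard. Its part (b) is the contraction property of the reflected proximal map, as in [16].

**Lemma 2 (Gradient differences):** Let $u=x-x'$ and $g=\nabla f_i(x)-\nabla f_i(x')$.

(a) There is a symmetric $H_i$ with $\mu_iI\preceq H_i\preceq L_iI$ and $g=H_iu$.

(b) If $\mu_i>0$ and $q_i\le q<1$, then

$$\frac{\|c_iu-g\|^2}{c_i}\le\frac{4q^2}{1-q^2}\langle g,u\rangle. \tag{8}$$

*Proof:* By [17, Theorem 2.1.12], $\|g\|^2+\mu_iL_i\|u\|^2\le(L_i+\mu_i)\langle g,u\rangle$. Equivalently, $v=g-\frac{L_i+\mu_i}2u$ has norm at most $\frac{L_i-\mu_i}2\|u\|$. If $v=0$, take $H_i=\frac{L_i+\mu_i}2I$. Otherwise, add to this matrix $\|v\|/\|u\|$ times a symmetric orthogonal map that sends $u/\|u\|$ to $v/\|v\|$. This proves (a).

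The same inequality gives $\|c_iu-g\|^2\le(\sqrt{L_i}-\sqrt{\mu_i})^2\langle g,u\rangle$. Since $(\sqrt{L_i}-\sqrt{\mu_i})^2=4c_iq_i^2/(1-q_i^2)$, (b) follows. ∎

### B. Exact One-Step Rate

**Theorem 1:** Fix admissible weights, a dimension $p$, and constants $\mu_i,L_i$ as in Assumption 1. Let $\delta>0$ and $t=\sqrt{1+\delta}-1$. Inequality (3) holds for all objectives with these constants, all initial points and all $k$ **if and only if**

$$(2+t)Q+N\succeq\delta M \tag{9}$$

and

$$\tilde\sigma_{\min}\big((tK+\delta M)^{-1}N\big)\ge1. \tag{10}$$

The worst case is attained either by $f_i=\frac{\mu_i}2\|x\|^2$ for all $i$, or by $f_i=\frac{L_i}2\|x\|^2$ for all $i$.

*Proof:* See Appendix A. ∎

Since the conditions are necessary, every $\delta$ allowed by (4) satisfies them. In contrast to (4), strong convexity and smoothness appear in separate conditions, and the $L_i$ enter linearly. Both conditions hold for small $\delta$, because $2Q+N\succ0$.

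**Corollary 1:** Under Assumption 2, let $\mu=\min_i\mu_i$ and $L=\max_iL_i$. Then (3) holds with

$$\delta=\min\left\{\frac{2\mu}{\sigma_{\max}(M)},\ \frac{\tilde\sigma_{\min}(N)}{L/2+\sigma_{\max}(M)}\right\}.$$

*Proof:* The first bound gives (9). Since $t\le\delta/2$, the second gives $tK+\delta M\preceq\tilde\sigma_{\min}(N)I$, and hence (10). ∎

Let $\chi_w=\sigma_{\max}(M)/\tilde\sigma_{\min}(N)$, and scale the weights so that $\sigma_{\max}(M)\tilde\sigma_{\min}(N)=\mu L$. Corollary 1 then gives $1/\delta=\frac12\sqrt{\chi_wL/\mu}+\chi_w$, the order obtained in [12] for a modified method. By comparison, [1, Corollary 1] always has $1/\delta\ge(L/\mu)\sqrt{\chi_w}$.

The necessity in Theorem 1 also reveals a limit of one-step analysis. The next proof uses the Chebyshev argument for diameter bounds [18].

**Proposition 1:** Let $\mu_i=\mu>0$ and $L_i=L$ for all $i$. If admissible weights guarantee (3) with some $\delta\le1$, then

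$$\frac1\delta\ge\frac{2(\Delta-1)^2}{\ln^2(16n^3)}.$$

*Proof:* The matrix $E=tK+2\delta D=(tK+\delta M)+\delta N$ is diagonal. By (10), the nonzero eigenvalues of $W=E^{-1/2}NE^{-1/2}$ lie in $[1/(1+\delta),1/\delta]$. The unit null vector of $W$ has entries $\sqrt{\pi_i}$, where $\pi_i=E_{ii}/\mathrm{tr}E$.

Testing (9) on $\mathbf 1$ gives $2\delta\,\mathrm{tr}D\le(2+t)n\mu$. Therefore $\pi_i\ge t/(2n(1+t))\ge\delta/(8n)$.

The endpoints of the above interval have ratio at most $2/\delta$. So a scaled Chebyshev polynomial $\varphi$ of degree $\Delta-1$ has $\varphi(0)=1$ and $|\varphi|\le2e^{-(\Delta-1)\sqrt{2\delta}}$ on the interval. For nodes $i,j$ at distance $\Delta$,

$$0=\varphi(W)_{ij}\ge\sqrt{\pi_i\pi_j}-2e^{-(\Delta-1)\sqrt{2\delta}}.$$

Thus $(\Delta-1)\sqrt{2\delta}\le\ln(16n/\delta)$. This proves the claim when $\delta\ge n^{-2}$. Otherwise the claim follows from $\Delta\le n$. ∎

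### C. Reduction to Averaging

Under Assumption 2, let $C=\mathrm{diag}(c_i)$ and $\kappa=\max_i\kappa_i$. Consider the weighted averaging problem with objectives $\frac{c_i}2\|x-b_i\|^2$. Its errors satisfy (5) with $G^k=C\tilde X^k$, whatever the data $b_i$. Denote these errors by $\bar X^k$ and $\bar Z^k$, and start them from the same $(\tilde X^0,\tilde\Lambda^0)$ as the original problem.

**Theorem 2:** Let the weights be admissible, let Assumption 2 hold, and let $Z^0\neq0$. For any $k\ge1$, put $r=\|Z^k\|/\|Z^0\|$ and $\bar r=\|\bar Z^k\|/\|Z^0\|$. Then

$$\frac1{\sqrt\kappa}\cdot\frac{1-\bar r}{1+\bar r}\ \le\ \frac{1-r}{1+r}\ \le\ \sqrt\kappa\cdot\frac{1-\bar r}{1+\bar r}. \tag{11}$$

On every graph and for every $k$, neither constant can be improved uniformly over weights and objectives.

*Proof:* See Appendix B. ∎

Define the *averaging time* $T_{\rm av}$ as the least $k$ such that $\|\bar Z^k\|\le\frac13\|Z^0\|$ for every initial error. It is finite by Corollary 1, and it can be computed from the powers of one matrix of order at most $2n$.

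**Corollary 2:** For admissible weights, under Assumption 2,

$$\|Z^k\|\le\exp\left(-\frac{\lfloor k/T_{\rm av}\rfloor}{\sqrt\kappa}\right)\|Z^0\|.$$

*Proof:* On each block of $T_{\rm av}$ iterations, (11) gives $\frac{1-r}{1+r}\ge\frac1{2\sqrt\kappa}$, and so $r\le e^{-1/\sqrt\kappa}$. By (6), the error does not increase in the remaining iterations. ∎

Averaging itself satisfies Assumption 2. Hence, for all admissible weights, the worst-case number of iterations that reduces the error threefold lies between $T_{\rm av}$ and $\lceil\sqrt\kappa\ln3\rceil T_{\rm av}$. The ratio of these bounds depends on neither the network nor the weights.

## IV. Minimizing Communication Cost

The unicast cost of (2) is proportional to the number of iterations times the number of active arcs. Admissibility requires at least $2(n-1)$ arcs. We show that this minimum suffices for a nearly optimal worst-case rate.

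### A. Weights on a Spanning Tree

Theorem 2 suggests using weights that average quickly with respect to $C$. We therefore apply the subtree rule of [13], [14] to the numbers $c_i$.

Choose a root $o$ and a breadth-first spanning tree. Let $h_i=\mathrm{dist}(o,i)$ and $h=\max_ih_i$. For $i\ne o$, let $i^-$ be the parent of $i$, and let $s_i$ be the sum of $c_j$ over $i$ and its descendants. Set

$$a_{ii^-}=a_{i^-i}=\frac{s_i}2,\qquad d_{ii}=\sum_ja_{ij}, \tag{12}$$

with all other entries of $A$ equal to zero. Then $N$ and $M$ are the Laplacian and the signless Laplacian of a weighted tree, so the weights are admissible.

A direct analysis of these weights keeps track of each $\kappa_i$ separately.

**Theorem 3:** For $i\ne o$, let $f_i$ be $\mu_i$-strongly convex with $\mu_i>0$ and have an $L_i$-Lipschitz gradient. Let $f_o$ be any closed proper convex function. If $\zeta\in(0,1)$ satisfies $q_i\le\zeta^{2h_i}$ for all $i\neq o$, then the weights (12) give

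$$\|Z^k\|\le\zeta^{-2h}\left(\frac{1+\zeta}2\right)^k\|Z^0\|. \tag{13}$$

*Proof:* See Appendix C. ∎

If $f_o$ is not differentiable, $\nabla f_o$ denotes the subgradient selected by the optimality condition of (1) or (2). Relations (5)–(7) remain valid.

**Corollary 3:** In the setting of Theorem 3, let $\Gamma=\max_{i\ne o}h_i\sqrt{\kappa_i}$. Then $\|Z^k\|\le\epsilon\|Z^0\|$ whenever

$$k\ge\tfrac83\,\Gamma\,\big(2+\ln(1/\epsilon)\big).$$

In particular, if all $\kappa_i\le\kappa$ and $o$ is a center of the graph, then $\Gamma\le R\sqrt\kappa$.

*Proof:* Take $\zeta=e^{-1/\Gamma}$. Then $q_i\le e^{-2/\sqrt{\kappa_i}}\le\zeta^{2h_i}$ and $\zeta^{-2h}\le e^2$. For $\xi\geq 0$ we have

$$\tfrac12(1+e^{-\xi})=e^{-\xi/2}\cosh(\xi/2)\le e^{-\xi/2+\xi^2/8}. \tag{14}$$

With $\xi=1/\Gamma\le1$, this is at most $e^{-3/(8\Gamma)}$. ∎

The norm hides no spectral factor. On a tree, $\|\Lambda^*\|_{N^\dagger}^2$ is the sum over $i\ne o$ of $2/s_i$ times the squared norm of the total multiplier in the subtree of $i$. For the zero initialization, the Cauchy–Schwarz inequality therefore gives

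$$\|Z^0\|^2\le2\sum_{i\ne o}h_i\left(c_i\|x^*\|^2+\frac{\|\nabla f_i(x^*)\|^2}{c_i}\right).$$

### B. Limits on the Convergence Speed

We use a linear-span model in the manner of [10], [19], with unlimited local computation. Set $\mathcal M_i^{-1}=\{0\}$. Let $\mathcal M_i^k$ be the smallest closed subspace that

- contains $\mathcal M_j^{k-1}$ for $j=i$ and for all neighbors $j$ of $i$, and
- is mapped into itself by $\nabla f_i$ and by the proximal maps of all positive multiples of $f_i$.

A *span algorithm* outputs $x_i^k\in\mathcal M_i^k$ after $k$ rounds. The weighted ADMM started at zero is such an algorithm, since $x_i^{k+1},\lambda_i^k\in\mathcal M_i^k$ by induction.

The *factor* of a run is $\rho=\limsup_k\|X^k-X^*\|^{1/k}$, and its *speed* is $1-\rho$. For the weighted ADMM with smooth objectives, (5) and (7) show that also $\rho=\limsup_k\|Z^k\|^{1/k}$.

Given condition numbers $\kappa_i>1$, define

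$$\zeta_*=\max_{i\ne j}\,(q_iq_j)^{1/(2\,\mathrm{dist}(i,j))},\qquad \xi_*=\ln(1/\zeta_*).$$

**Theorem 4:** Fix a connected graph and consider either of the following settings.

(i) The condition numbers $\kappa_i>1$ are prescribed, the scales $c_i$ are free, and $\xi>\xi_*$.

(ii) Common constants $0<\mu<L$ are prescribed, $\kappa=L/\mu$, and $\xi=\sqrt\kappa/((\kappa-1)\nu)$. Here $\nu$ is the standard deviation of the distance from any fixed node to a uniformly random node.

Then there are quadratic objectives on $\ell_2$ with the prescribed constants for which:

(a) every span algorithm has $\rho\ge e^{-\xi}$;

(b) the weighted ADMM started at zero has $\rho\ge\exp\big(-\frac\xi2(1+\sqrt{2\xi})\big)$ for all admissible weights.

*Proof:* See Appendix D. ∎

In the next statement, a guarantee must hold for all objectives on $\ell_2$ with the prescribed condition numbers. An algorithm may use the constants $\mu_i$ and $L_i$.

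**Corollary 4:** Fix a connected graph and $\kappa_i>1$.

1. With the root at a node of largest $\kappa_i$, the weights (12) guarantee a speed of at least $(1-\zeta_*)/4$. No span algorithm guarantees more than $1-\zeta_*$.
2. Suppose that all $\kappa_i$ are equal and $\Delta=2R$. With the root at a center, the weights (12) guarantee $\ln(1/\rho)\ge\frac{\xi_*}2(1-\xi_*/4)$. No choice of admissible weights guarantees more than $\frac{\xi_*}2(1+\sqrt{2\xi_*})$.

*Proof:* In part 1 we have $q_i\le\sqrt{q_iq_o}\le\zeta_*^{h_i}$, so Theorem 3 applies with $\zeta=\sqrt{\zeta_*}$. The speed is then at least $(1-\sqrt{\zeta_*})/2\ge(1-\zeta_*)/4$. In part 2 we have $q_i=\zeta_*^{2R}$, so we may take $\zeta=\zeta_*$ and use (14). The impossibility claims follow from Theorem 4(i) by letting $\xi\downarrow\xi_*$. ∎

In part 2, the ratio of the two bounds tends to one as $\Delta\sqrt\kappa\to\infty$. In that setting the tree weights attain the optimal leading constant among all admissible weights, including dense weights and weights with negative entries.

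### C. Discussions

The design problems in [1] are solved centrally, and their decentralized solution is left there as future work. Once a root is designated, the weights (12) take $O(h)$ rounds to compute. One flood builds the tree, and one upward pass adds the scalars $c_i$. Each node needs only its own $\mu_i$ and $L_i$ and the sums sent by its children.

Corollary 4 is a worst-case statement over the scales $c_i$, and its hard instances concentrate the curvature at two nodes. With equal constants and $\kappa\ge2$, Theorem 4(ii) still proves optimality up to a constant whenever $\nu$ is comparable to $R$. This covers paths, cycles and grids of fixed dimension.

We do not claim that the tree is best for every fixed set of constants. For example, a bounded-degree expander has radius of order $\log n$, and with equal constants Corollary 1 gives a better bound for the conventional weights. The bound $\Gamma$ is also not comparable in general with the bound $\Delta\sqrt{\kappa_g}$ of [10]. Like [1], we count communication and assume that the local subproblems are solved exactly.

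## V. Examples

The following comparisons are analytic.

### A. Two Clusters

Join two cliques of $n/2$ nodes by one edge, and let the local constants be equal. Clustered networks are where the experiments of [1] found that weights reduce the number of iterations.

Take any admissible weights, and let $a$ be the weight of the bridge. The vector equal to $+1$ on one clique and $-1$ on the other shows that $\tilde\sigma_{\min}(N)\le4a/n$. A positive semidefinite matrix with an off-diagonal entry $\pm a$ has an eigenvalue of at least $2a$. Hence (4) forces $1/\delta\ge n/2$ for all weights. The same argument gives $\chi\ge n/2$ for every gossip matrix, so the bound $\sqrt{\kappa\chi}$ is at least $\sqrt{\kappa n/2}$.

Rooting the tree at an end of the bridge gives $\Gamma\le2\sqrt\kappa$. The weighted ADMM then needs $O(\sqrt\kappa\log(1/\epsilon))$ iterations, independently of $n$.

### B. Path

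On a path with equal constants, Proposition 1 shows that (3) cannot certify a time constant of smaller order than $n^2/\log^2n$ for any weights. Corollary 3 gives $O(n\sqrt\kappa)$. For $\kappa\ge2$, this order is optimal among span algorithms by Theorem 4(ii).

## VI. Conclusion

We determined the exact constant in the linear convergence theorem of [1] and reduced the multi-step analysis to averaging with a sharp factor. We also showed that explicit tree weights are within a factor of four of the optimal worst-case speed for prescribed local condition numbers. We have not determined the exact asymptotic factor for arbitrary weights, nor the best weights for each fixed set of local constants.

## Appendix A: Proof of Theorem 1

The proof makes the iteration self-adjoint by changing the sign of its dual block. A related sign symmetry is used for quadratic problems in [20].

*Step 1: A monotone family of self-adjoint maps.* The possible values of $Z^0$ form the subspace

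$$\mathcal Z=\{(U;V):\ \text{the columns of }U\text{ lie in the range of }M,\ \ \mathbf 1^TV=0\},$$

and every $Z^k$ lies in $\mathcal Z$. By Lemma 2(a), $G^{k+1}=H\tilde X^{k+1}$ for a self-adjoint operator $H$ that acts row by row and satisfies $Q\preceq H\preceq K$. Writing $Z^k=(U;V)$, we obtain from (5)

$$\tilde X^{k+1}=(H+2D)^{-1}BZ^k,\qquad Z^{k+1}=\big(\sqrt M\tilde X^{k+1};\ V+\sqrt N\tilde X^{k+1}\big).$$

Changing the sign of the second block shows that $\|Z^{k+1}\|=\|S_HZ^k\|$, where

$$S_H(U;V)=B^T(H+2D)^{-1}B\,(U;V)-(0;V).$$

The map $S_H$ is self-adjoint on $\mathcal Z$. Since inversion reverses the order of positive operators, $S_K\preceq S_H\preceq S_Q$.

Put $r=1/(1+t)$. Inequality (3) therefore holds if

$$S_Q\preceq rI\quad\text{and}\quad S_K\succeq-rI\quad\text{on }\mathcal Z. \tag{15}$$

The two quadratic instances in the theorem have $H=Q$ and $H=K$, so (15) is also necessary.

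Both maps in (15) act column by column, so we may take $p=1$. For $z=(u;v)\in\mathcal Z$,

$$\langle z,S_Hz\rangle=\max_x\left\{2\langle\sqrt Mx,u\rangle-2\langle\sqrt Nx,v\rangle-\|x\|^2_{H+M+N}\right\}-\|v\|^2. \tag{16}$$

*Step 2: The first condition.* By (16), $S_Q\preceq rI$ means that, for all $x$ and all $(u;v)\in\mathcal Z$,

$$2\langle\sqrt Mx,u\rangle-r\|u\|^2-2\langle\sqrt Nx,v\rangle-(1+r)\|v\|^2\le\|x\|^2_{Q+M+N}.$$

The maximum of the left side over $\mathcal Z$ is $\|x\|_M^2/r+\|x\|_N^2/(1+r)$. The condition is thus $Q+N/(2+t)\succeq tM$. Since $\delta=t(2+t)$, this is (9).

*Step 3: The second condition.* By (16), $S_K\succeq-rI$ means that, for all $v\perp\mathbf 1$,

$$\min_u\max_x\left\{2\langle\sqrt Mx,u\rangle+r\|u\|^2-2\langle\sqrt Nx,v\rangle-\|x\|^2_{K+M+N}\right\}\ge(1-r)\|v\|^2.$$

The expression is a quadratic that is strongly convex in $u$ and strongly concave in $x$, so the minimum and maximum can be exchanged. With $J=K+(2+t)M$, the resulting value is $v^T\sqrt N(J+N)^{-1}\sqrt Nv$.

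The nonzero eigenvalues of $\sqrt N(J+N)^{-1}\sqrt N$ are $\sigma/(1+\sigma)$, where $\sigma$ ranges over the nonzero eigenvalues of $J^{-1}N$. Since $1-r=t/(1+t)$, the condition is $\tilde\sigma_{\min}(J^{-1}N)\ge t$. As $tJ=tK+\delta M$, this is (10). ∎

## Appendix B: Proof of Theorem 2

Comparing two trajectories through an energy identity is a classical device for damped oscillations [21]. Here a free scalar multiple of the second trajectory produces the sharp constant, in a form reminiscent of the Schwarz–Pick lemma.

*Step 1: Comparison.* Let $q=\max_iq_i$ and $\tau\ge0$. By linearity, the original errors minus $\tau$ times the averaging errors satisfy (5), with $G^j$ replaced by $G^j-\tau C\bar X^j$. Put

$$Y=\tilde X^j-\tau\bar X^j,\qquad F=G^j-C\tilde X^j,$$

so that $G^j-\tau C\bar X^j=F+CY$. Then

$$\begin{aligned}\|Z^j-\tau\bar Z^j\|^2-\|Z^{j-1}-\tau\bar Z^{j-1}\|^2&\le-2\langle F+CY,Y\rangle\\&\le\tfrac12\|F\|^2_{C^{-1}}\\&\le\frac{2q^2}{1-q^2}\langle G^j,\tilde X^j\rangle\\&\le\frac{q^2}{1-q^2}\left(\|Z^{j-1}\|^2-\|Z^j\|^2\right).\end{aligned}$$

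The four steps use, in order, Lemma 1, completion of the square, (8), and Lemma 1 again.

Sum over $j=1,\dots,k$, use $\bar Z^0=Z^0$, and apply the reverse triangle inequality. This gives

$$(r-\tau\bar r)^2-(1-\tau)^2\le\frac{q^2}{1-q^2}(1-r^2).$$

*Step 2: Choice of $\tau$.* By Corollary 1, $r<1$ and $\bar r<1$. Taking $\tau=(1-r\bar r)/(1-\bar r^2)$ yields

$$\frac{(1-r\bar r)^2}{(1-r^2)(1-\bar r^2)}\le\frac1{1-q^2}.$$

Write $r=\tanh a$ and $\bar r=\tanh b$. The left side equals $\cosh^2(a-b)$, so $|a-b|\le\operatorname{artanh}q=\frac14\ln\kappa$. Since $\frac{1-r}{1+r}=e^{-2a}$ and $\frac{1-\bar r}{1+\bar r}=e^{-2b}$, (11) follows.

*Step 3: Sharpness.* Let all $\kappa_i=\kappa$. Take $N$ to be the graph Laplacian, $D=dC$ and $A=D-N$. These weights are admissible for large $d$.

Let $f_i=\frac{\beta c_i}2\|x\|^2$ with $\beta=\kappa^{\pm1/2}$. Start with equal nonzero rows in $X^0$ and with $\Lambda^0=0$. Then

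$$r=\left(1+\frac\beta{2d}\right)^{-k},\qquad \bar r=\left(1+\frac1{2d}\right)^{-k}.$$

As $d\to\infty$, the ratio of $\frac{1-r}{1+r}$ to $\frac{1-\bar r}{1+\bar r}$ tends to $\beta$. ∎

## Appendix C: Proof of Theorem 3

*Step 1: Arc variables.* We use the known representation of ADMM as the average of the identity and a Peaceman–Rachford step [22], [23].

Let $U^0=N^\dagger\tilde\Lambda^0$ and $U^{k+1}=U^k+\tilde X^{k+1}$, so that $\tilde\Lambda^k=NU^k$. For each arc $(i,j)$ of the tree, put $w_{ij}=2a_{ij}$ and

$$y_{ij}^k=\tfrac12\left(\tilde x_i^k+\tilde x_j^k-u_i^k+u_j^k\right).$$

We regard $y_{ij}$ as a message to $i$ from $j$. Summing over arcs gives

$$\sum_{(i,j)}w_{ij}\|y_{ij}^k\|^2=\|\tilde X^k\|_M^2+\|U^k\|_N^2=\|Z^k\|^2. \tag{17}$$

Row $i$ of $M\tilde X^k-NU^k$ is $\sum_jw_{ij}y_{ij}^k$. Hence (5) gives

$$g_i^{k+1}=\sum_jw_{ij}\left(y_{ij}^k-\tilde x_i^{k+1}\right). \tag{18}$$

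Also, $y_{ij}^{k+1}=\tilde x_j^{k+1}+\frac12(u_j^k-u_i^k)$ and $u_j^k-u_i^k=y_{ij}^k-y_{ji}^k$. Therefore

$$y^{k+1}=\tfrac12(y^k+\hat y),\qquad\text{where }\ \hat y_{ij}=2\tilde x_j^{k+1}-y_{ji}^k. \tag{19}$$

Define a norm that weights upward and downward messages differently:

$$\|y\|_\zeta^2=\sum_{i\ne o}s_i\left(\zeta^{-2h_i}\|y_{i^-i}\|^2+\zeta^{2h_i-2}\|y_{ii^-}\|^2\right).$$

We will show that $\|\hat y\|_\zeta\le\zeta\|y^k\|_\zeta$.

*Step 2: An inequality at each node.* Fix $i\ne o$. Write $y=y^k$, $x=\tilde x_i^{k+1}$, $g=g_i^{k+1}$ and $\omega=\zeta^{2h_i}$. With $j$ ranging over the children of $i$, define the incoming and outgoing energies

$$I_\uparrow=\sum_js_j\|y_{ij}\|^2,\qquad I_\downarrow=s_i\|y_{ii^-}\|^2,$$

$$O_\uparrow=s_i\|\hat y_{i^-i}\|^2,\qquad O_\downarrow=\sum_js_j\|\hat y_{ji}\|^2.$$

The identity $\|2x-v\|^2-\|v\|^2=4\langle x,x-v\rangle$ and (18) give

$$O_\uparrow+O_\downarrow=I_\uparrow+I_\downarrow-4\langle g,x\rangle. \tag{20}$$

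Since $s_i=c_i+\sum_js_j$, equation (18) can be rearranged as

$$s_i\hat y_{i^-i}=\sum_js_jy_{ij}+c_i\left(x-g/c_i\right).$$

Thus $\hat y_{i^-i}$ is a convex combination of the $y_{ij}$ and $x-g/c_i$. Convexity of the squared norm, together with (8) and $q_i\le\omega$, yields

$$O_\uparrow-I_\uparrow\le\frac{\|c_ix-g\|^2}{c_i}\le\frac{4\omega^2}{1-\omega^2}\langle g,x\rangle. \tag{21}$$

Add $\omega$ times (20) to $\omega^{-1}-\omega$ times (21). The terms in $\langle g,x\rangle$ cancel, leaving

$$\omega^{-1}O_\uparrow+\omega O_\downarrow\le\omega^{-1}I_\uparrow+\omega I_\downarrow. \tag{22}$$

At the root, set $\omega=1$ and $O_\uparrow=I_\downarrow=0$. Then (20) still holds, and (22) follows from $\langle g,x\rangle\ge0$. This uses only the convexity of $f_o$.

*Step 3: Summation.* Sum (22) over all nodes. A child is one level deeper than its parent, so the left sides add up to $\|\hat y\|_\zeta^2$ and the right sides to $\zeta^2\|y^k\|_\zeta^2$. By (19),

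$$\|y^{k+1}\|_\zeta\le\frac{1+\zeta}2\|y^k\|_\zeta.$$

Finally, (17) gives $\zeta^h\|Z^k\|\le\|y^k\|_\zeta\le\zeta^{-h}\|Z^k\|$, and (13) follows. ∎

## Appendix D: Proof of Theorem 4

The construction is a variant of the split quadratic chains of [10], [19]. Step 4 uses binomial averaging, which also underlies the error formula of [14].

*Step 1: The instance.* Fix a node, let $\phi_i$ be its distance to node $i$, and put $\ell=\max_i\phi_i$. On $\ell_2(\mathbb Z)$, define the reflections $(F_ix)(m)=x(2\phi_i-m)$ and

$$H_i=\frac{L_i+\mu_i}2I-\frac{L_i-\mu_i}2F_i,\qquad f_i(x)=\frac12\langle x,H_ix\rangle-\frac{L_i+\mu_i}2\,x(0).$$

Then $\mu_iI\preceq H_i\preceq L_iI$. Let $b$ be the unit sequence at $0$, and let $\gamma_i=(L_i-\mu_i)/\sum_j(L_j+\mu_j)$. The minimizer satisfies

$$x^*=b+\sum_i\gamma_iF_ix^*.$$

Since $\sum_i\gamma_i<1$, the Neumann series shows that $x^*\ge0$.

Put $P(\xi)=\sum_i\gamma_ie^{2\xi\phi_i}$ and $\psi(\xi)=\sum_mx^*(m)e^{\xi m}\in(0,\infty]$. Then $\psi(\pm\xi)=1+P(\pm\xi)\psi(\mp\xi)$. Suppose that

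$$P(\xi)P(-\xi)\ge1. \tag{23}$$

If both $\psi(\xi)$ and $\psi(-\xi)$ were finite, these relations would give $\psi(\xi)>\psi(\xi)$. Hence $\sum_mx^*(m)e^{\xi|m|}=\infty$. Writing $\Pi_l$ for the projection onto the coordinates $|m|>l+2\ell$, we conclude that

$$\limsup_l\|\Pi_lx^*\|^{1/l}\ge e^{-\xi}. \tag{24}$$

*Step 2: Verification of (23).* In setting (i), let the pair $i,j$ attain $\zeta_*$, let $d=\mathrm{dist}(i,j)$, and measure $\phi$ from $i$. Then

$$P(\xi)P(-\xi)\ge\gamma_i^2+\gamma_j^2+2\gamma_i\gamma_j\cosh(2\xi d).$$

Take $c_i=c_j=1$ and let the other scales tend to zero. With $\alpha_i=\frac12\ln\kappa_i$, the number $\gamma_i$ tends to $\sinh\alpha_i/(\cosh\alpha_i+\cosh\alpha_j)$, and similarly for $\gamma_j$. The limit of the right side exceeds one exactly when

$$\cosh(2\xi d)>\frac{1+\cosh\alpha_i\cosh\alpha_j}{\sinh\alpha_i\sinh\alpha_j}=\frac{1+q_i^2q_j^2}{2q_iq_j}=\cosh(2\xi_*d),$$

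where we used $q_i=\tanh(\alpha_i/2)$. Since $\xi>\xi_*$, (23) holds when the other scales are positive and small enough.

In setting (ii), measure $\phi$ from the node that defines $\nu$. Then

$$P(\xi)P(-\xi)=\left(\frac{\kappa-1}{\kappa+1}\right)^2\frac1{n^2}\sum_{i,j}\cosh\big(2\xi(\phi_i-\phi_j)\big)\ge\left(\frac{\kappa-1}{\kappa+1}\right)^2(1+4\xi^2\nu^2)=1.$$

*Step 3: Proof of (a).* Consider the sequences supported on $\{m:|m-\phi_i|\le k+\ell\}$. They form a subspace that contains $b$ and is invariant under $F_i$. It is therefore invariant under $\nabla f_i$ and under the proximal maps.

Neighbors satisfy $|\phi_i-\phi_j|\le1$, so by induction this subspace contains $\mathcal M_i^k$. Hence $\Pi_kx_i^k=0$ and $\|x_i^k-x^*\|\ge\|\Pi_kx^*\|$. Now (24) proves (a).

*Step 4: Proof of (b).* Put $\eta=\sqrt{\xi/2}$. We must show that $\rho\ge e^{-\xi(1/2+\eta)}$. For $\eta\ge1/2$ this follows from (a), so assume $\eta<1/2$.

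The objectives are quadratic, so $Z^{k+1}=TZ^k$ for a linear map $T$ on $\mathcal Z$. Lemma 1 gives $\|2T-I\|\le1$. Let $\hat Z^j=(2T-I)^jZ^0$. Then

$$Z^k=2^{-k}\sum_{j=0}^k\binom kj\hat Z^j,\qquad\|\hat Z^j\|\le\|Z^0\|.$$

Let $\Pi_l$ act on each row. Step 3 and the zero initialization give $\Pi_lZ^j=\Pi_lZ^0$ for $j\le l$. Each $\hat Z^j$ is a combination of $Z^0,\dots,Z^j$ whose coefficients sum to one, so also $\Pi_l\hat Z^j=\Pi_lZ^0$ for $j\le l$.

Take $k=\lfloor l/(1/2+\eta)\rfloor$. By Hoeffding's inequality, the total binomial weight of the indices $j>l$ is at most $e^{-2\eta^2k}=e^{-\xi k}$. Therefore

$$\sqrt{2\,\mathrm{tr}D}\,\|\Pi_lx^*\|\le\|\Pi_lZ^0\|\le\|Z^k\|+2e^{-\xi k}\|Z^0\|.$$

Taking $l$-th roots and using (24), we obtain $\max\{\rho,e^{-\xi}\}\ge e^{-\xi(1/2+\eta)}$. The right side exceeds $e^{-\xi}$, so the bound applies to $\rho$. ∎
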